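# A Short Consistency Proof for Penalty Differentiation of Quadratic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The dXPP method of Linghu, Liu and Deng differentiates a quadratic program (QP) by solving a positive definite system derived from a smoothed penalty. Their main theorem states that its solution tends to the Karush–Kuhn–Tucker (KKT) sensitivity as the smoothing parameter $\delta$ tends to zero. The known proof passes to a larger indefinite system and perturbs its inverse. We replace that analysis with one substitution: the KKT sensitivity, shifted by $\delta$ times a fixed matrix, solves the penalty system up to a residual of order $\delta$. Positive definiteness turns this residual into an error bound. The proof is self-contained and retains the linear rate for both primal and dual sensitivities.

## 1 Introduction

An optimization layer outputs the solution of a constrained problem, and training through it requires the derivative of that solution (Amos & Kolter, 2017). The basic case is a feasible QP whose data depend differentiably on $\theta\in\mathbb R^s$:

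$$
z^\star(\theta)=\arg\min_{z\in\mathbb R^n}\ f(z):=\tfrac12 z^\top Pz+q^\top z
\quad\text{s.t.}\quad Az=b,\quad Cz\le d. \tag{1}
$$

Here $P$ is symmetric positive definite, and there are $p$ equalities and $m$ inequalities.

Linghu et al. (2026) approximate $\partial_\theta z^\star$ using the Hessian of a softplus penalty, and their Theorem 3.5 shows that the approximation is consistent. The obstacle is that this Hessian diverges like $1/\delta$. Their proof adds a dual variable to obtain a saddle-point matrix that converges to the KKT matrix. It then controls the inverse with a Neumann series and a resolvent identity.

We work with the penalty Hessian directly. Its divergent part is positive semidefinite, so its inverse is bounded uniformly in $\delta$. It is therefore enough to write down an approximate solution.

This paper makes three contributions.

1. We prove the consistency theorem, including the primal and dual rates in the original appendix, without matrix perturbation theory.
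2. We prove everything that the argument needs. This includes convergence of the smoothed minimizers, which Linghu et al. use without proof.
3. We show that the primal argument also covers singular KKT matrices, and that neither of the two implicit conditions on the penalty weights can be omitted.

## 2 Related Work

**Differentiable Optimization.** Differentiation of the KKT conditions is classical (Fiacco, 1976) and underlies OptNet (Amos & Kolter, 2017). The estimator and the theorem studied here are due to Linghu et al. (2026). The closest later result we know is Theorem 2 of Chen et al. (2026), on augmented Lagrangian sensitivities of possibly nonconvex programs. It too is proved by a Neumann series around a nonsingular KKT matrix. To describe the bias, Chen et al. also substitute the exact sensitivity into the penalized system, in their equations (17)–(18). That substitution leaves a residual of order one, which our shift cancels.

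**Penalty Methods.** Adding a first-order corrector is an old device. We borrow it from asymptotic expansions for the penalized Stokes problem (Temam, 1977, Chapter I; see also Falk & King, 1976). Other analyses of quadratic penalties use perturbation of mixed problems (Bercovier, 1978) or the generalized singular value decomposition (Van Loan, 1985). For the softplus penalty, Li et al. (2022, Lemma 2.3 and Theorem 2.4(1)) locate the smoothed minimizer by exactness and strong convexity. Appendix A follows their idea, comparing directly with the Lagrangian. Our contribution is the short proof that these classical devices give for dXPP.

## 3 Method

We define the two sensitivities and then state the theorem. Throughout, $\theta$ is fixed, $\|\cdot\|$ is the Euclidean or spectral norm, and $\lambda>0$ is the least eigenvalue of $P$. The $O(\cdot)$ notation refers to $\delta\downarrow0$ with all other data fixed. We write $(\partial_\theta M)v$ for the matrix with columns $(\partial M/\partial\theta_k)v$. Constraint blocks may be empty, in which case they contribute zero.

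### 3.1 The KKT Sensitivity

Let $\nu^\star,\mu^\star$ be multipliers for (1), so that

$$
Pz^\star+q+A^\top\nu^\star+C^\top\mu^\star=0,\qquad
\mu^\star\ge0,\qquad (\mu^\star)^\top(Cz^\star-d)=0. \tag{2}
$$

Let $\mathcal A$ and $\mathcal I$ index the active and inactive inequalities. Fix $\gamma>0$ such that $(Cz^\star-d)_i\le-\gamma$ for all $i\in\mathcal I$. Set

$$
B=\begin{bmatrix}A\\ C_{\mathcal A}\end{bmatrix},\qquad
y^\star=\begin{bmatrix}\nu^\star\\ \mu^\star_{\mathcal A}\end{bmatrix},\qquad
g_\theta=(\partial_\theta B)z^\star-\partial_\theta\begin{bmatrix}b\\ d_{\mathcal A}\end{bmatrix},
$$

$$
R=(\partial_\theta P)z^\star+\partial_\theta q+(\partial_\theta B^\top)y^\star .
$$

The linear independence constraint qualification (LICQ) says that $B$ has full row rank. Strict complementarity says that $\mu_i^\star>0$ for $i\in\mathcal A$. Under these conditions, the KKT sensitivity $Z_0=Z_{\mathrm{KKT}}$ and its dual counterpart $\Lambda$ are defined by the differentiated KKT system

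$$
PZ_0+B^\top\Lambda=-R,\qquad BZ_0=-g_\theta. \tag{3}
$$

This square system has a unique solution. Indeed, $Pu+B^\top v=0$ and $Bu=0$ give $u^\top Pu=0$, so $u=0$ and then $v=0$.

### 3.2 Penalty Reformulation and Inactive Constraints

Let $p_\delta(t)=\delta\log(1+e^{t/\delta})$, applied entrywise to vectors. Let $z_\delta$ minimize the strongly convex function

$$
\Phi_\delta(z)=f(z)+\alpha\sum_{i=1}^m p_\delta\big((Cz-d)_i\big)
+\rho\sum_{j=1}^p\Big[p_\delta\big((Az-b)_j\big)+p_\delta\big((b-Az)_j\big)\Big].
$$

Put $W=\operatorname{diag}\big(\tfrac\rho2I_p,\tfrac\alpha4I_{|\mathcal A|}\big)$. The standing conditions on the weights are

$$
\rho\ge\|\nu^\star\|_\infty,\qquad \alpha\ge\|\mu^\star\|_\infty, \tag{4}
$$

$$
W\text{ is invertible}. \tag{5}
$$

Linghu et al. use both, although their theorem does not list them. Their Algorithm 1 enforces (4) by setting $\rho=\zeta\|\nu^\star\|_\infty$ and $\alpha=\zeta\|\mu^\star\|_\infty$ with $\zeta\ge1$, and their proof uses $W^{-1}$. Section 4 shows that the conclusion can fail without either condition.

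With $r(z)=C_{\mathcal I}z-d_{\mathcal I}$, the inactive constraints enter dXPP through

$$
\begin{aligned}
E_\delta&=\alpha\,C_{\mathcal I}^\top\operatorname{diag}\big(p_\delta''(r(z^\star))\big)C_{\mathcal I},\\
F_\delta&=\alpha\,(\partial_\theta C_{\mathcal I}^\top)\,p_\delta'(r(z_\delta))
+\alpha\,C_{\mathcal I}^\top\operatorname{diag}\big(p_\delta''(r(z_\delta))\big)
\big((\partial_\theta C_{\mathcal I})z_\delta-\partial_\theta d_{\mathcal I}\big).
\end{aligned} \tag{6}
$$

Convexity of $p_\delta$ gives $E_\delta\succeq0$. Both matrices are negligible, as we prove in Appendix A.

**Proposition 3.1.** *Under (4), $z_\delta\to z^\star$ and $\|E_\delta\|+\|F_\delta\|=O(\delta)$.*

### 3.3 Consistency of the Plug-in Sensitivity

The dXPP estimate $Z_\delta=Z_\delta^{\mathrm{plug}}$ is the solution of

$$
H_\delta Z_\delta=-R-\tfrac1\delta B^\top Wg_\theta-F_\delta,
\qquad H_\delta=P+\tfrac1\delta B^\top WB+E_\delta. \tag{7}
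$$

The associated dual estimate is $\eta_\delta=\frac1\delta W(BZ_\delta+g_\theta)$.

**Theorem 3.2** (Linghu et al., 2026, Theorem 3.5 and Appendix D)**.** *Let $P\succ0$, let LICQ and strict complementarity hold, and let the weights satisfy (4) and (5). Then*

$$
\|Z_\delta-Z_0\|=O(\delta),\qquad \|\eta_\delta-\Lambda\|=O(\delta).
$$

*In particular, $Z_\delta^{\mathrm{plug}}\to Z_{\mathrm{KKT}}$ as $\delta\to0$.*

The original appendix writes the rate as $K_1\delta+K_2\delta^{-1}e^{-\gamma/\delta}$ for small $\delta$ and some constants $K_1,K_2$. This is equivalent to $O(\delta)$.

The proof is in Appendix B. It chooses $V$ with $WBV=\Lambda$ and substitutes $Z_0+\delta V$ into (7). The divergent part of $H_\delta$ maps the small shift $\delta V$ to $B^\top\Lambda$, which is exactly the term of (3) that is missing from (7).

### 3.4 Advantages of the Direct Argument

**No perturbation of an inverse.** The earlier proof can be abbreviated by citing continuity of matrix inversion. It still needs the saddle-point reformulation and the stability of the inverse near the KKT matrix, and its rate needs a quantitative form of that stability. Our proof has none of these steps. The only stability estimate behind the primal rate is $H_\delta\succeq P$, which can be read off from (7).

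**Singular KKT matrices.** The primal argument needs only a solution of (3) and a matrix $V$ with $B^\top WBV=B^\top\Lambda$. Such a $V$ exists for every $B$: the symmetric matrix $B^\top WB$ has kernel $\ker B$, so its range is that of $B^\top$. Hence $Z_\delta=Z_0+O(\delta)$ whenever (3) is solvable, even without LICQ or strict complementarity. This covers repeated constraints, for which there is no KKT inverse to perturb. In degenerate cases we do not claim that $Z_0$ is a derivative of $z^\star$.

**Active-set pruning.** The implementation of dXPP drops $E_\delta$ and $F_\delta$. Proposition 3.1 is then unnecessary, and identity (9) below gives

$$
\|Z_\delta-Z_0\|\le\delta\big(\|V\|+\|PV\|/\lambda\big)
$$

for every $\delta>0$ and all positive weights.

## 4 Examples

Two scalar problems show that the rate is sharp and that the weight conditions are needed. Both satisfy LICQ and strict complementarity.

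### 4.1 Sharpness and Zero Weights

Minimize $\frac12z^2$ subject to $z=\theta$. Then $Z_0=1$ and $\nu^\star=-\theta$, while (7) gives $Z_\delta=\rho/(\rho+2\delta)$. For $\rho>0$ the error has order exactly $\delta$.

At $\theta=0$, the rule $\rho=\zeta\|\nu^\star\|_\infty$ gives $\rho=0$, and so $Z_\delta=0$ for all $\delta$. Thus (5) cannot be omitted.

### 4.2 Weights Below the Threshold

Minimize $\frac12z^2-3z$ subject to $z\le0$ and $z\le1+\theta$, at $\theta=0$. Here $z^\star=0$, $\mu^\star=(3,0)$ and $Z_0=0$. Take $\alpha=4/3$, which satisfies (5) but not (4).

Write $\sigma(u)=1/(1+e^{-u})$. For each fixed $u$,

$$
\Phi_\delta'(1+\delta u)\to\tfrac43\big(\sigma(u)-\tfrac12\big),
$$

and this limit has the sign of $u$. Since $\Phi_\delta'$ is increasing, $(z_\delta-1)/\delta\to0$. It follows that $\delta F_\delta=-\alpha\delta p_\delta''(z_\delta-1)\to-1/3$. Also $\delta H_\delta\to1/3$ and $R=g_\theta=0$, so $Z_\delta=-F_\delta/H_\delta\to1\ne Z_0$. Thus (4) cannot be omitted.

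## 5 Conclusion

Consistency of dXPP follows from two facts about its own linear system: $Z_0+\delta V$ has residual $O(\delta)$, and the coefficient matrix dominates $P$. They give the sharp rate without perturbing the KKT inverse, and they remain true for redundant constraints whenever the sensitivity equations are solvable.

## A Proof of Proposition 3.1

Since $p_\delta(t)\ge\max(t,0)$, condition (4) gives $\alpha p_\delta(t)\ge\mu_i^\star t$ and $\rho\,[p_\delta(t)+p_\delta(-t)]\ge\nu_j^\star t$ for all real $t$. So $\Phi_\delta$ dominates the Lagrangian:

$$
\begin{aligned}
\Phi_\delta(z)&\ge f(z)+(\nu^\star)^\top(Az-b)+(\mu^\star)^\top(Cz-d)\\
&=f(z^\star)+\tfrac12(z-z^\star)^\top P(z-z^\star).
\end{aligned} \tag{8}
$$

The equality uses (2) and $Az^\star=b$. Since $z^\star$ is feasible and $p_\delta(t)\le\delta\log2$ for $t\le0$, inequality (8) yields

$$
\tfrac\lambda2\|z_\delta-z^\star\|^2
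\le\Phi_\delta(z_\delta)-f(z^\star)
\le\Phi_\delta(z^\star)-f(z^\star)
\le(\alpha m+2\rho p)\,\delta\log2 .
$$

Thus $z_\delta\to z^\star$. For small $\delta$, all entries of $r(z^\star)$ and $r(z_\delta)$ are therefore at most $-\gamma/2$. For $t\le-\gamma/2$,

$$
0\le\delta p_\delta''(t)=p_\delta'(t)\big(1-p_\delta'(t)\big)
\le p_\delta'(t)=\frac{e^{t/\delta}}{1+e^{t/\delta}}\le e^{-\gamma/(2\delta)}.
$$

All other factors in (6) are bounded, so $\|E_\delta\|+\|F_\delta\|=O(\delta^{-1}e^{-\gamma/(2\delta)})=O(\delta)$. $\square$

## B Proof of Theorem 3.2

Since $WB$ has full row rank, we can choose $V$, independent of $\delta$, with $WBV=\Lambda$. By (3),

$$
\begin{aligned}
\big(P+\tfrac1\delta B^\top WB\big)(Z_0+\delta V)
&=(PZ_0+B^\top\Lambda)+\tfrac1\delta B^\top WBZ_0+\delta PV\\
&=-R-\tfrac1\delta B^\top Wg_\theta+\delta PV .
\end{aligned}
$$

Add $E_\delta(Z_0+\delta V)$ to both sides and subtract (7):

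$$
H_\delta\,(Z_0+\delta V-Z_\delta)=\delta PV+E_\delta(Z_0+\delta V)+F_\delta. \tag{9}
$$

The right side is $O(\delta)$ by Proposition 3.1. Since $H_\delta\succeq P\succeq\lambda I$, we have $\|H_\delta^{-1}\|\le1/\lambda$. Hence $Z_\delta-Z_0=O(\delta)$.

For the dual estimate, (7) reads $PZ_\delta+B^\top\eta_\delta=-R-E_\delta Z_\delta-F_\delta$. Subtracting the first equation of (3) gives

$$
B^\top(\eta_\delta-\Lambda)=P(Z_0-Z_\delta)-E_\delta Z_\delta-F_\delta=O(\delta).
$$

The fixed matrix $B^\top$ is injective, so $\eta_\delta-\Lambda=O(\delta)$. $\square$
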